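# Over-the-Air Aggregation from M Energy Harvesting Devices Takes log\* M Channel Uses per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OTA) aggregation lets a server add the model updates of $M$ devices in a time that does not depend on $M$. We determine what remains of this property when the devices harvest energy at random times. With batteries of capacity $B>0$, estimating the sum over a Gaussian channel with mean squared error $D$ takes
$$\big(\log^*M-\log^*\max\{B,D,\log^*M\}\big)^++O(1)$$
channel uses per coordinate, where $\log^*$ is the iterated logarithm. Without batteries, it takes $\Theta(\log M)$ at any fixed accuracy. The lower bounds hold for all codes, even with perfect feedback. The matching schemes need neither feedback nor the individual arrival rates. Consequently, the capacity for computing exact sums is $(1+o(1))/\log^*M$ for every fixed positive battery size and signal-to-noise ratio.

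**Index Terms.** Federated learning, over-the-air computation, energy harvesting, computation capacity.

## I. Introduction

In federated learning (FL), a parameter server (PS) repeatedly needs the sum of long vectors held by mobile devices (MDs). A wireless channel adds simultaneous transmissions, so it can deliver this sum directly [1], [2]. With a steady power supply, a bounded number of channel uses per coordinate gives any fixed accuracy, however many MDs there are.

MDs that harvest their energy cannot all be relied on to transmit at once. Güler and Yener [3] reweight the updates to compensate for unequal participation. Aygün, Kazemi, Gündüz and Duman [4] combine such weights with OTA aggregation. They report a loss in accuracy and leave the role of the battery capacity for future work. Later papers add scheduling and clustering for unit batteries [5], [6]. These works analyze particular schemes, so they do not show whether any loss is unavoidable.

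Finite batteries have been studied extensively for sending messages [7], [8]. Their cost in sum capacity vanishes as the number of transmitters grows [9]. Computation has been studied over fading channels with channel knowledge at the transmitters [10], [11], and over a two-user erasure channel [12]. These results do not cover many transmitters that each control a private, random energy supply.

We find the optimal aggregation time in this setting up to an additive constant, uniformly in the number of MDs, the battery capacity and the accuracy. Any fixed positive battery reduces the time from order $\log M$ to about $\log^*M$. No fixed battery makes it bounded.

The scheme retransmits what energy outages have left unsent. The remainder needs less power, which makes the next outage exponentially less likely. Its ingredients are error feedback [13], random rotations [14], Kashin representations [15], and refinement of an analog sum by a structured code [1]. A similar acceleration gives $\log^*$ round counts in parallel load balancing [16].

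The main contribution is the converse. We show that the signal dimensions that a group of MDs can use are filled with outage noise by an exponentially larger group. The larger group therefore needs $d$ further dimensions to convey a sum of length $d$. The proof uses Esseen's Fourier method for anti-concentration [17].

Section II gives the model, Section III the scheme, and Section IV the results. Section V concludes, and the appendices contain the remaining proofs.

## II. System Model

### A. Aggregation Setup

There are $M\ge2$ MDs. MD $m$ holds $w_m\in\mathbb R^d$ with $\|w_m\|^2\le d$. In slot $t=1,\dots,n$, the PS receives
$$Y(t)=\sum_{m=1}^M X_m(t)+Z(t),$$
where the $Z(t)$ are independent standard Gaussians. It then outputs an estimate $\hat w$. A protocol has *accuracy* $D$ if, for all data,
$$\mathbb E\Big\|\hat w-\sum_{m}w_m\Big\|^2\le dD. \tag{1}$$
For comparison, MDs with a steady average power $P$ attain $D=1/P$ with $n=d$.

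### B. Energy Harvesting Devices

MD $m$ harvests $E_m(t)\in\{0,1\}$ units of energy in slot $t$. As in [4], the arrival probabilities may vary across MDs and over time.

**Assumption 1.** The arrivals are independent of each other and of the noise. For a fixed $\alpha\in(0,1/2]$, they satisfy $\alpha\le\Pr(E_m(t)=1)\le1-\alpha$.

Sending $x$ costs $x^2/P$ units. The battery has finite capacity $B\ge0$ and level $b_m(t)$, with $b_m(0)=0$ and
$$\begin{aligned}X_m(t)^2&\le P\,\big(b_m(t-1)+E_m(t)\big),\\ b_m(t)&=\min\{B,\ b_m(t-1)+E_m(t)-X_m(t)^2/P\}.\end{aligned}\tag{2}$$

The input $X_m(t)$ may be any measurable function of $w_m$, the MD's own arrivals up to slot $t$, all earlier channel outputs, and independent randomness shared by all parties. Constraint (2) must hold for all values of these arguments. The PS sees only the outputs and the shared randomness. This model allows arbitrary downlink messages, since the MDs can compute them.

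The *latency* $\tau(M,B,D)$ is the infimum of $n/d$ over all $d$ and all protocols that satisfy (1) for every arrival profile in Assumption 1.

The model isolates the effect of the energy supply. Unlike in [4], fading is taken to be equalized, energy is divisible and arrives per channel use, and local computation is not charged. Our lower bounds remain valid if computation also consumes energy, or if every nonzero symbol costs a full unit.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1.

## III. OTA Aggregation with Energy Harvesting

Let $B,D\ge\delta$ for a fixed $\delta\in(0,1]$. We use Kashin's theorem in the following form [15]. There is an absolute constant $\kappa$ such that, for every $q$, some $F\in\mathbb R^{q\times2q}$ with $FF^T=I$ represents every $w$ with $\|w\|^2\le2q$ as $w=Fu$ with $\|u\|_\infty\le\kappa$.

The scheme has $J$ stages and a repetition factor $r$. Set
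$$s=2r+J-1,\qquad T_1=sBD,\qquad T_{j+1}=2^{T_j}.$$
The gains $g_j$ and energy budgets $p_j$ are
$$g_1^2=\frac8{rD},\quad p_1=\frac{16\kappa^2}{rDP},\qquad g_{j+1}^2=\frac{2^{j+3}}D,\quad p_{j+1}=T_j^{-4}\quad(j\ge1).$$

Let $d=Nq$ with $N=sJ$. "With high probability" (w.h.p.) means with probability tending to one as $q\to\infty$, uniformly in the data and the arrival profile, with all other parameters fixed.

*Pieces.* The MDs apply a common Haar-distributed orthogonal matrix to their vectors and cut the results into $N$ pieces of length $q$. W.h.p., every piece has squared norm at most $2q$. An MD for which this fails stays silent.

*Schedule.* A frame has $s$ slots. With $\sigma=\lfloor s/(2r)\rfloor$, slots $\sigma,2\sigma,\dots,2r\sigma$ belong to stage 1. Each later stage gets one of the other slots. A period consists of $q$ frames, and stage $j$ serves piece $i$ in period $i+j-1$. Hence
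$$n/d=s(N+J-1)/N\le s+1. \tag{3}$$

*Energy accounts.* Each MD keeps an account for stage $j$, with capacity $2^{-j}B$ and income $2^{-j}E_m(t)$, updated as in (2). By induction, the balances sum to at most the battery level. The MD is *ready* in a slot of stage $j$ if that account, including the current income, holds at least $2^{-j}p_j$.

*Stage 1.* The MD writes its piece as $Fu$. Each $u_i$ is assigned $r$ slots, in which the MD sends $g_1u_i$ if it is ready. Each such symbol costs at most $p_1/2$. The PS averages the $r$ outputs, divides by $g_1$ and applies $F$. If a fraction $f_i$ of the copies of $u_i$ was missed, the MD's residual is $e^{(1)}=F(f_iu_i)_{i\le 2q}$.

*Stage $j\ge2$.* With a fresh common Haar matrix $U$, the MD forms $v=Ue^{(j-1)}$. It sends $g_jv_i$ in the $i$th slot of the stage if it is ready and $g_j^2v_i^2\le P2^{-j}p_j$. The PS applies $U^T/g_j$ to the outputs. The residual $e^{(j)}$ is $U^T$ applied to the unsent part of $v$.

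The PS adds the results of the stages and undoes the initial rotation. For each piece, its error is $-\sum_me_m^{(J)}$ plus independent Gaussian noise. The noise variance per coordinate is
$$\frac1{rg_1^2}+\sum_{j=2}^J\frac1{g_j^2}\le\frac D4. \tag{4}$$

## IV. Latency Analysis

Below, $C$ and $c$ denote positive constants that depend only on $\alpha,P,\delta$ and may change from line to line.

**Theorem 1.** For $M\ge2$ and $B,D\ge\delta$, let
$$\Lambda=\max\{B,D,\log^*M\},\qquad L=(\log^*M-\log^*\Lambda)^+.$$
Then
$$L-C\le\tau(M,B,D)\le L+C.$$
The lower bound holds for every $d$, for data in $\{0,1\}^d$, and for each single arrival profile, even if all parties know that profile. The upper bound is attained without feedback, for large $d$.

*Proof of the upper bound.* The residuals decrease at the following speed.

**Lemma 1.** There is $r_0=r_0(\alpha,P,\delta)$ such that, for $r\ge r_0$ and any $J$, w.h.p.
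$$\|e^{(j)}\|^2\le qD\,T_j^{-8}$$
for all MDs, pieces and stages.

*Proof:* See Appendix A.

Take $r=r_0$ and $J=L+C_0$, with an integer $C_0\ge1$ to be chosen. We claim that $T_1\ge\delta^2\Lambda/2$. This is immediate if $\Lambda$ equals $B$ or $D$. If $\Lambda=\log^*M$, it follows from $s\ge L+2\ge\Lambda-\log^*\Lambda+2\ge\Lambda/2$. Therefore
$$\log^*T_J=\log^*T_1+J-1\ge\log^*M+C_0-C,$$
and a constant $C_0$ ensures $T_J>M$.

For each piece, w.h.p. $\|\sum_me_m^{(J)}\|^2\le M^2qDT_J^{-8}\le qD/4$. This quantity is always $O(q)$, since residual norms do not increase after stage 1. By (4), the mean squared error per coordinate is at most $D/2+o(1)$. Now (3) gives $\tau\le L+C$.

*Proof of the lower bound.* Fix a protocol and a profile. Draw the $w_m$ independently and uniformly from $\{0,1\}^d$. Relabel the MDs by an independent uniform permutation, so that their input sequences are exchangeable.

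Let $\mathcal G_k$ consist of the permutation, the shared randomness, and the data and all arrivals of the MDs $m>k$. Define the differential entropies, in nats,
$$h_k=h(Y^n\mid\mathcal G_k),\qquad h'_k=h(Y^n\mid\mathcal G_k,w_1,\dots,w_k).$$
They are finite because the inputs are bounded and the noise is Gaussian.

**Lemma 2.** For $1\le k\le M$,
$$h_k-h'_k\ge\frac d2\ln\frac{k}{2\pi e(4D+1/12)}.$$

*Proof:* Let $S=\sum_{m\le k}w_m$. The left side is at least
$$I(S;Y^n\mid\mathcal G_k)=H(S)-H(S\mid Y^n,\mathcal G_k).$$
Each atom of the Binomial$(k,1/2)$ law has mass at most $k^{-1/2}$, so $H(S)\ge\frac d2\ln k$. Rounding $\hat w-\sum_{m>k}w_m$ estimates $S$ with an integer error vector of expected squared norm at most $4dD$. Adding independent uniform noise on $[-1/2,1/2]^d$ and using the Gaussian entropy bound shows that this vector has entropy at most $\frac d2\ln(2\pi e(4D+1/12))$. ∎

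Partition the slots into consecutive blocks $\mathcal I$ of length $\ell$, the last possibly shorter. Within a block, write $X_m$ for the input vector of MD $m$. Write $X_m^0$ for the vector it would produce from the same past and the same feedback sequence if it harvested nothing during the block. Put $V_m=X_m-X_m^0$. By (2),
$$\|X_m^0\|^2\le PB,\qquad \|X_m\|^2\le\Delta^2:=1+P(B+\ell). \tag{5}$$
In the first block, $X_m^0=0$.

**Lemma 3.** If $4k\le K\le M$, then
$$h_k\le\frac12\sum_{\mathcal I}\mathbb E\ln\det\Big(I+\frac kK\sum_{m\le K}X_mX_m^T\Big)+n\Big(10+\frac{8k\Delta^2}K\Big).$$

*Proof:* See Appendix B.

**Lemma 4.** If $K\le M$, then
$$h'_K\ge\frac12\sum_{\mathcal I}\mathbb E\ln\det\Big(I+\sum_{m\le K}V_mV_m^T\Big)-n\Big(\ell\ln\frac1\alpha+\ln(32\sqrt\ell\,\Delta)\Big).$$

*Proof:* See Appendix C.

The next lemma shows that a single count of dimensions limits the signal of a small group and forces the noise of a large one.

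**Lemma 5.** Let $k\ge\max\{B,4\}$ be an integer with $K:=2^{k^3}\le M$. There is $\rho\in[0,n]$ such that
$$h_k\le\frac\rho2\ln k+Cn,\qquad h'_K\ge\frac\rho2\ln K-Cnk^2.$$

*Proof:* Take $\ell=k^2$, so that $k\Delta^2/K\le C$. In each block, let
$$Q=\frac1K\sum_{m\le K}V_mV_m^T,\qquad Q^0=\frac1K\sum_{m\le K}X_m^0(X_m^0)^T.$$
Let $\rho$ be the expected number of eigenvalues of $Q$ exceeding $1/k$, summed over the blocks.

There are at most $n/\ell$ blocks after the first, and each MD harvests at most $n$ units. With (5), this gives
$$\sum_{\mathcal I}\operatorname{tr}Q^0\le Pn/k,\qquad \sum_{\mathcal I}\operatorname{tr}Q\le4Pn. \tag{6}$$

The matrix in Lemma 3 is at most $I+2kQ+2kQ^0$ in the semidefinite order. By concavity of $\ln\det$, its log-determinant is at most $\ln\det(I+2kQ)+2k\operatorname{tr}Q^0$. For $\lambda\ge0$,
$$\ln(1+2k\lambda)\le\mathbf 1\{\lambda>1/k\}\ln k+\ln3+2\lambda.$$
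Summing over the eigenvalues of $Q$ and using (6) proves the first claim.

For the second, use $\ln(1+K\lambda)\ge\mathbf 1\{\lambda>1/k\}(\ln K-\ln k)$ in Lemma 4. ∎

To finish, let $k_0=\lceil\max\{\Lambda,4\}\rceil$ and $k_{j+1}=2^{k_j^3}$. Since $k_{j+1}^4\le2^{k_j^4}$, we have $\log^*k_j\le j+\log^*\Lambda+C$. If $M<k_2$, then $L\le C$ and there is nothing to prove. Otherwise, choose $J'$ with $k_{J'+1}\le M<k_{J'+2}$. Then
$$L-C\le J'\le\log^*M\le k_0.$$

For $0\le j\le J'$, let $\rho_j$ be given by Lemma 5 with $k=k_j$. For $j<J'$ and $K=k_{j+1}$, Lemma 5 bounds $h_K$ from above using $\rho_{j+1}$, and $h'_K$ from below using $\rho_j$. Since $D\le k_j$, Lemma 2 yields
$$\tfrac12(\rho_{j+1}-\rho_j-d)\ln K\ge-C(n+d)k_j^2.$$
As $\ln K=k_j^3\ln2$, we obtain
$$\rho_{j+1}\ge\rho_j+d-C(n+d)/k_j.$$
Summing over $j$, with $\sum_j1/k_j\le2/k_0$, gives
$$n\ge\rho_{J'}-\rho_0\ge J'd-C(n+d)/k_0.$$
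Either $n\ge J'd$, or $n+d\le2k_0d$. In both cases $n/d\ge J'-C$, which proves Theorem 1. ∎

**Theorem 2.** For fixed $\alpha,P$ and $D>0$, we have $\tau(M,0,D)=\Theta(\log M)$ as $M\to\infty$. The lower bound again holds for binary data and each single profile.

*Proof:* For the lower bound, take $\ell=1$. Then $X_m^0=0$ and $V_m=X_m$. Put
$$R_i(t)=1+\sum_{m\le i}X_m(t)^2,\qquad \Psi_i=\frac12\sum_t\mathbb E\ln R_i(t).$$
Since $R_i(t)\le(1+P)R_{i-1}(t)$, exchangeability gives
$$\Psi_i-\Psi_{i-1}\le\frac{1+P}2\sum_t\mathbb E\frac{X_i(t)^2}{R_i(t)}\le\frac{(1+P)n}{2i}.$$
With $k=\lfloor M/4\rfloor$, Lemmas 3 and 4 give $h_k-h'_k\le\Psi_{4k}-\Psi_k+Cn\le Cn$. Lemma 2 now gives $n/d=\Omega(\log M)$.

For the upper bound, let $\lambda=1-\alpha/2$. Choose $A$ with $\mathbb E[\gamma^2\mathbf 1\{\gamma^2>A\}]\le\alpha/4$ for a standard Gaussian $\gamma$. Starting from $e^{(0)}=w_m$, run $J$ rotated stages of $d$ slots in succession, with $g_j^2=P/(2A\lambda^{j-1})$. Send $g_jv_i$ if energy arrives in its slot and $g_j^2v_i^2\le P$.

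Suppose $\|e^{(j-1)}\|^2\le d\lambda^{j-1}$. Represent $v$ as $\|e^{(j-1)}\|\gamma/\|\gamma\|$, where $\gamma$ is now a standard Gaussian vector. W.h.p. as $d\to\infty$, we have $\|\gamma\|^2\ge d/2$, and then $g_j^2v_i^2\le P\gamma_i^2/A$. By the law of large numbers, the unsent fraction of $\|v\|^2$ is w.h.p. at most $1-\alpha+\alpha/4+o(1)\le\lambda$. Thus w.h.p. $\|e^{(J)}\|^2\le d\lambda^J$, and always $\|e^{(J)}\|^2\le d$.

Choose $J=O(\log M)$ with $M^2\lambda^J\le D/4$. The noise variance is $\sum_jg_j^{-2}\le4A/(\alpha P)$. Averaging $\lceil16A/(\alpha PD)\rceil$ runs gives accuracy $D$ for large $d$. ∎

For data in $\{0,1\}^d$, let $\tau_{\rm ex}(M,B)$ be the infimum of $\limsup_{d\to\infty}n/d$ over protocol sequences that recover $\sum_mw_m$ exactly, with error probability tending to zero uniformly over data and profiles. Its reciprocal is the computation capacity in the sense of [1].

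**Corollary 1.** Fix $\alpha$, $P$ and $B>0$. As $M\to\infty$,
$$\tau_{\rm ex}(M,B)=(1+o(1))\log^*M,\qquad \tau_{\rm ex}(M,0)=\Theta(\log M).$$

*Proof:* See Appendix D.

**Remark (learning).** Suppose the average of the local losses $f_m$ is $\beta$-smooth and $\mu$-strongly convex, and $\|\nabla f_m\|\le G$ on a closed convex parameter set. Aggregate $w_m=\sqrt d\,\nabla f_m/G$ with accuracy $D$ in each round of projected gradient descent with step $1/\beta$. The exact step contracts distances by $1-\mu/\beta$, so Minkowski's inequality gives, after $i$ rounds,
$$\big(\mathbb E\|\theta_i-\theta^*\|^2\big)^{1/2}\le(1-\mu/\beta)^i\|\theta_0-\theta^*\|+\frac{G\sqrt D}{\mu M}.$$
With $D=1/P$, this is the same guarantee as for steadily powered MDs, at a cost of $(L+C)d$ slots per round for large $d$.

Conversely, take $f_m(\theta)=\|\theta-w_m\|^2/2$. Any interactive training procedure that guarantees $\mathbb E\|\hat\theta-\theta^*\|^2\le dD/M^2$ satisfies (1) with $\hat w=M\hat\theta$. It therefore needs at least $(L-C)d$ slots in total.

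## V. Conclusions

We have determined the latency of OTA aggregation with finite batteries up to an additive constant. Storing even a small amount of energy reduces the dependence on the number of MDs from logarithmic to iterated logarithmic. No coding or output feedback removes the rest.

The upper bounds are asymptotic in the model dimension, and their constants are not optimized. It remains to treat fading with blind transmitters, and a PS that is told the energy arrivals.

## Appendix A: Proof of Lemma 1

**Lemma 6.** Suppose the slots of a stage are at least $\sigma$ apart, and its budget satisfies $p\le\min\{\alpha,B\}/2$. W.h.p., the fraction of its slots in a given period in which a given MD is not ready is at most
$$\frac{10}\alpha\exp\Big(-\frac{\alpha\sigma B}{16p}\Big).$$

*Proof:* Rescale the account to have capacity $B$ and income $E_m(t)$. It then spends at most $p$ in each slot of the stage. Put $u_0=\sigma B/(2p)$, and suppose the MD is not ready in such a slot $t\ge u_0$.

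Let $t_0<t$ be the last time the account was full, or $t_0=0$ if it never was. Let $u=t-t_0$, and let $\nu\le u$ count the slots of the stage in $(t_0,t]$. No overflow occurred between $t_0$ and $t$. Hence the balance at $t_0$ plus the arrivals in $(t_0,t]$ is less than $p\nu\le\alpha u/2$.

If the account was full at $t_0$, then $\nu>B/p$, so $u\ge(\nu-1)\sigma\ge u_0$. Otherwise $u=t\ge u_0$.

Couple the arrivals with a two-sided i.i.d. Bernoulli$(\alpha)$ sequence $E'$ that they dominate. We have shown that the event
$$\mathcal O_t=\Big\{\exists\,u\ge u_0:\ \sum_{t-u<i\le t}E'(i)<\alpha u/2\Big\}$$
occurs. Chernoff's bound gives
$$\Pr(\mathcal O_t)\le\sum_{u\ge u_0}e^{-\alpha u/8}\le(9/\alpha)e^{-\alpha u_0/8}.$$
The slots in question form a fixed number of arithmetic progressions of length $q$ and step $s$. By the ergodic theorem, the frequency of $\mathcal O_t$ along each converges in probability to $\Pr(\mathcal O_0)$. The slots $t<u_0$ are a vanishing fraction. ∎

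We prove Lemma 1 for one MD and one piece; a finite union bound then suffices. Since $T_1\ge2r\delta^2$, a large $r_0$ makes every $T_j$ exceed any prescribed constant. It also ensures $T_j\ge2^{j+2}$ and $p_j\le\min\{\alpha,B\}/2$ for all $j$.

In stage 1, $\sigma\ge s/(4r)$, so $\sigma B/p_1\ge cT_1$. By Lemma 6, w.h.p.
$$\|e^{(1)}\|^2\le\kappa^2\sum_if_i\le Cqe^{-cT_1}\le qDT_1^{-8}.$$

Now suppose the claim holds at stage $j$, and write $T=T_j$. The next rotation is independent of $e^{(j)}$, so we may write $v=\|e^{(j)}\|\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. W.h.p. $\|\gamma\|^2\ge q/2$, and then $v_i^2\le2DT^{-8}\gamma_i^2$. Coordinate $i$ is left unsent for one of two reasons.

1. *It is too large:* $v_i^2>PD\,4^{-(j+2)}T^{-4}$. This forces $\gamma_i^2>PT^2/2$. Since $\mathbb E[\gamma_i^2\mathbf 1\{\gamma_i^2>x\}]\le Ce^{-x/4}$, the law of large numbers bounds the total contribution of these coordinates by $CqDe^{-PT^2/8}$, w.h.p.

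2. *It is not too large, but the MD is not ready.* Then $v_i^2\le PD$. Lemma 6 with $\sigma=1$ bounds the total contribution by $CqDe^{-cT^4}$, w.h.p.

For large $r_0$, the sum of the two bounds is at most $qD\,2^{-8T}=qDT_{j+1}^{-8}$. ∎

## Appendix B: Proof of Lemma 3

Fix a block of length $l\le\ell$, with output $Y$ and noise $Z$. Condition on $\mathcal G_k$ and the earlier outputs. For $m>k$, we then have $X_m=x_m(Y)$ for a known function $x_m(y)$ whose $i$th coordinate depends only on $y_1,\dots,y_{i-1}$. With $a=k/K$, define
$$\Sigma(y)=I+a\sum_{m=2k+1}^Kx_m(y)x_m(y)^T,\qquad \bar x(y)=\sum_{m=k+1}^Mx_m(y)+\sum_{m=k+1}^{2k}x_m(y).$$

Let $f(y)$ be the value at $y$ of the Gaussian density with mean $\bar x(y)$ and covariance $\Sigma(y)$. We check that $f$ is a probability density. Factor the Gaussian into its successive conditional densities. The parameters of the $i$th factor involve only $y_1,\dots,y_{i-1}$, the first $i$ entries of $\bar x$, and the leading $i\times i$ submatrix of $\Sigma$. All of these are functions of $y_1,\dots,y_{i-1}$. Integrating from the last coordinate to the first therefore gives 1.

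The conditional entropy of the block is thus at most $\mathbb E[-\ln f(Y)]$. From here on, expectations include the conditioning variables. We have $Y-\bar x(Y)=S+Z$, where $S=\sum_{m\le k}(X_m-X_{m+k})$. As $\Sigma\succeq I$,
$$\mathbb E[-\ln f(Y)]\le\tfrac12\mathbb E\ln\det\Sigma+\mathbb E[S^T\Sigma^{-1}S]+2l. \tag{7}$$

For $m\le k$, swapping $X_m$ with $X_{m+k}$ preserves the joint law of the inputs and leaves $\Sigma$ unchanged. The cross terms in the quadratic form therefore have mean zero, and
$$\mathbb E[S^T\Sigma^{-1}S]\le4k\,\mathbb E[X_1^T\Sigma^{-1}X_1].$$

Put $\Sigma_+=\Sigma+aX_1X_1^T$. The Sherman–Morrison formula and (5) give
$$X_1^T\Sigma^{-1}X_1\le(1+a\Delta^2)X_1^T\Sigma_+^{-1}X_1.$$
The matrix $\Sigma_+$ is a symmetric function of $K-2k+1\ge K/2$ exchangeable vectors. Summing over these vectors,
$$a\sum_mX_m^T\Sigma_+^{-1}X_m=\operatorname{tr}(I-\Sigma_+^{-1})\le l.$$
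Hence $\mathbb E[X_1^T\Sigma_+^{-1}X_1]\le2l/k$, and $\mathbb E[S^T\Sigma^{-1}S]\le8l(1+a\Delta^2)$.

Insert this in (7), use $\Sigma\preceq I+a\sum_{m\le K}X_mX_m^T$, and sum over the blocks. ∎

## Appendix C: Proof of Lemma 4

The following estimate is an instance of Esseen's method [17].

**Lemma 7.** Let $\xi_1,\dots,\xi_K$ be independent vectors in $\mathbb R^l$ with norms at most $\Delta$, where $\Delta\ge1$. Let $\Gamma=\sum_m\operatorname{Cov}(\xi_m)$, and let $Z$ be an independent standard Gaussian vector. The density of $\sum_m\xi_m+Z$ is everywhere at most
$$(32\sqrt l\,\Delta)^l\det(I+\Gamma)^{-1/2}.$$

*Proof:* Write $S=\sum_m\xi_m$. The maxima of the standard normal density over the intervals $[j,j+1]$, $j\in\mathbb Z$, sum to less than 2. So the density in question is at most $2^l\sup_x\Pr(\|S-x\|_\infty\le1/2)$.

Let $\theta=1/(4\sqrt l\Delta)$, and let $\omega$ be the sum of two independent uniform vectors on $[-\theta,\theta]^l$. Its density is at most $(2\theta)^{-l}$, and $\|\omega\|\le1/(2\Delta)$. Its characteristic function $\prod_i(\sin(\theta u_i)/(\theta u_i))^2$ is nonnegative, and is at least $2^{-l}$ when $\|u\|_\infty\le1/2$. Hence
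$$\Pr(\|S-x\|_\infty\le1/2)\le2^l\,\mathbb E_\omega\big|\mathbb E_Se^{\mathrm i\omega^TS}\big|.$$

For an independent copy $\xi_m'$ of $\xi_m$, we have $|\omega^T(\xi_m-\xi_m')|\le1$. Since $\cos u\le1-u^2/4$ for $|u|\le1$, for each fixed $\omega$,
$$\big|\mathbb Ee^{\mathrm i\omega^T\xi_m}\big|^2=\mathbb E\cos\big(\omega^T(\xi_m-\xi_m')\big)\le e^{-\omega^T\operatorname{Cov}(\xi_m)\omega/2}.$$
It follows that $|\mathbb E_Se^{\mathrm i\omega^TS}|\le e^{1/16}e^{-\omega^T(I+\Gamma)\omega/4}$. Integrating over $\mathbb R^l$ bounds the density by
$$e^{1/16}\,4^l(2\theta)^{-l}(4\pi)^{l/2}\det(I+\Gamma)^{-1/2},$$
which is at most the stated value. ∎

Fix a block of length $l\le\ell$. Condition on $\mathcal G_K$, all data, and all outputs and arrivals before the block. The extra conditioning on earlier arrivals can only lower the entropy. The arrival patterns $\epsilon_m\in\{0,1\}^l$ of the MDs $m\le K$ in the block remain independent, and each pattern has probability at least $\alpha^\ell$.

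Let $x_m(y,\epsilon)$ be the input of MD $m\le K$ under feedback $y$ and pattern $\epsilon$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^l$. Multiplying the conditional densities of successive slots shows that the block output has density
$$f(y)=\mathbb E_{\epsilon_1,\dots,\epsilon_K}\ \varphi\Big(y-\sum_{m>K}x_m(y)-\sum_{m\le K}x_m(y,\epsilon_m)\Big).$$
For each *fixed* $y$, the vectors $\xi_m=x_m(y,\epsilon_m)$ in this formula are independent. Lemma 7 therefore bounds $f(y)$, despite the feedback.

Recall that $\operatorname{Cov}(\xi)=\frac12\mathbb E(\xi-\xi')(\xi-\xi')^T$. Keeping only the terms for a given pattern $\epsilon$ and the zero pattern gives
$$\operatorname{Cov}(\xi_m)\succeq\alpha^{2\ell}\big(x_m(y,\epsilon)-x_m(y,0)\big)\big(x_m(y,\epsilon)-x_m(y,0)\big)^T.$$
This holds for all $y$ and $\epsilon$, so we may substitute the realized output and patterns:
$$-\ln f(Y)\ge\frac12\ln\det\Big(I+\alpha^{2\ell}\sum_{m\le K}V_mV_m^T\Big)-l\ln(32\sqrt\ell\,\Delta).$$
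Finally, $\det(I+\alpha^{2\ell}A)\ge\alpha^{2\ell l}\det(I+A)$ for $A\succeq0$. Take expectations and sum over the blocks. ∎

## Appendix D: Proof of Corollary 1

An exact protocol whose output is clipped to $[0,M]^d$ has accuracy 1 on binary data for large $d$. The lower bounds follow from Theorems 1 and 2.

For the upper bounds, fix $\eta>0$ and a protocol of accuracy $\eta/8$ with ratio $n/d$ at most $\tau(M,B,\eta/8)+1$. Run it on successive segments of a long binary vector, each time using fresh randomness and ignoring leftover charge. Round the estimates to $\{0,\dots,M\}$. The segment errors are independent and bounded, with mean squared error at most $\eta/2$ per coordinate. Writing $d$ for the total length, the total squared error is therefore at most $\eta d$ w.h.p.

This already shows that $\tau_{\rm ex}<\infty$. With $\eta=1/8$, the MDs can take turns sending their data in a binary code of positive rate that corrects a fraction $1/8$ of errors, while the others input zero.

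Now fix $\varepsilon\in(0,1/4)$. Choose $\eta$, depending only on $\varepsilon$, so that for large $d$ at most $2^{\varepsilon d}$ integer vectors have squared norm at most $\eta d$. This is possible because their number is at most $2^{j}\binom{d+j}{j}$, where $j=\lfloor\eta d\rfloor$. W.h.p., the PS then has a list of at most $2^{\varepsilon d}$ vectors in $\{0,\dots,M\}^d$ that contains the sum.

Take a prime $p>M$ and a shared uniform matrix $H$ over $\mathbb F_p$ with $d$ columns and $\lceil2\varepsilon d/\log_2p\rceil$ rows. Each MD writes the entries of $Hw_m$ in binary, using at most $4\varepsilon d+O(1)$ bits. An exact protocol for these shorter vectors gives the PS the integer sum of every bit position, and hence $H\sum_mw_m$.

Each wrong candidate matches this value with probability at most $2^{-2\varepsilon d}$, so the PS identifies the sum w.h.p. Consequently,
$$\tau_{\rm ex}(M,B)\le\tau(M,B,\eta/8)+1+4\varepsilon\,\tau_{\rm ex}(M,B).$$
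For $B>0$, rearrange, apply Theorem 1, and let $M\to\infty$ and then $\varepsilon\to0$. For $B=0$, take $\varepsilon=1/8$ and apply Theorem 2. ∎
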